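\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nato}{\mathbb{N}_0}
\newcommand{\CT}{\textsc{Cycle Time}}

\title{Cycles of Unrestricted Degree in Single-Robot Processing Lines:\\ Throughput Optimization Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-robot processing line, or robotic cell, is a flow shop without buffers in which one robot transports identical parts.
For a fixed periodic sequence of robot moves, the minimum cycle time can be computed in polynomial time.
We study the problem of choosing the sequence when its degree, the number of parts produced per period, is not restricted.
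We prove that, with the number of stations part of the input, deciding whether a given cycle time per part is achievable is PSPACE-complete, even for equidistant stations and zero handling times.
This holds for free pick-up lines with data written in binary, and for no-wait lines even with data written in unary.
We also construct free pick-up lines whose optimal cycles all have degree exponential in the number of stations.
For one fixed, large number of stations, we construct no-wait lines whose optimal cycles require arbitrarily large degree, which disproves a conjecture of Agnetis.
\end{abstract}

\section{Introduction}

In electroplating lines, cluster tools and robotic cells, a robot carries parts through a series of processing stations.
Once a periodic sequence of robot moves is fixed, the timing of the plant is well understood.
Kats, Lei and Levner~\cite{KLL} compute the minimum cycle time in strongly polynomial time.
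Zorzenon, Komenda and Raisch~\cite{ZKR} use switched max-plus linear-dual inequalities to make the running time linear in the length of the sequence, and in~\cite{ZKR2} they propose this algorithm as a subroutine in the search for the best sequence.
This raises two questions: how long does the best sequence have to be, and how hard is the search?

Both questions are already open for the simplest plant, in which identical parts visit $m$ equidistant stations in order.
A periodic schedule that produces $k$ parts per period is called a $k$-cycle, or a cycle of degree $k$.
In the \emph{free pick-up} variant, a finished part may stay in its station.
Sethi et al.~\cite{Sethi} showed that some $1$-cycle is optimal for $m=2$ and conjectured the same for every $m$.
The conjecture holds for $m=3$~\cite{CK99} and fails for larger lines~\cite{BF}.
The best $1$-cycle can be found in time $\mathcal O(m^3)$~\cite{CK97}, and an optimal cycle exists for rational data~\cite{DGS}.
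Whether one can be found efficiently is a long-standing open problem~\cite{DGS,Brauner,GCDS}.
In the \emph{no-wait} variant, a finished part must be removed at once.
The best $1$-cycle can again be found in polynomial time~\cite{LKL}.
Agnetis~\cite{Agnetis} solved the cases $m=2,3$ and conjectured that degree at most $m-1$ always suffices; supporting results appear in~\cite{MBP}.
The known NP-hardness results use general time windows, general travel times or several part types (see~\cite{survey}, and~\cite{Horvath} for current exact methods).
To our knowledge, neither of the two variants above was known to be NP-hard.

In this paper, we show that both are PSPACE-complete.
For free pick-up lines with binary data (Theorem~\ref{th:free}), we encode a subset sum in the unfinished work stored in the line.
One station prevents this amount from growing quickly, and another rewards its sudden release.
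The optimal cycle time then reveals the least number of short jumps needed to cross a set of subset sums, which we show to be PSPACE-hard to determine.
For no-wait lines, a different construction gives completeness even for unary data (Theorem~\ref{th:nowait}).
The constructions also yield free pick-up lines with $76n+18$ stations that require degree $2^{n+1}$, and no-wait lines with a fixed number of stations (fewer than $4\cdot10^6$) that require arbitrarily large degree (Section~\ref{se:examples}).

\subsection*{Notation}
We write $\nato=\{0,1,2,\dots\}$.
The bracket $[\mathcal P]$ equals $1$ if statement $\mathcal P$ holds and $0$ otherwise.
For a list $a$ of positive integers, $\Sub(a)$ is the set of its subset sums, including $0$.
The auxiliary constants of each construction are local to its section.

\section{Preliminaries}

We first define the model and the decision problem, and then prove the upper bound on its complexity.

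\subsection{Processing lines and their cycles}

A \emph{line} consists of an input $S_0$, processing stations $S_1,\dots,S_m$ of capacity one, and an output $S_{m+1}$.
Station $S_i$ is located at point $i$ of the real axis.
The robot carries at most one part, has unit speed, and loads and unloads instantaneously.
\emph{Move} $i\in\{0,\dots,m\}$ takes a part from $S_i$ to $S_{i+1}$ and lasts one time unit.
Each processing station has a window $[p_i,p_i^+]$ with $0\le p_i\le p_i^+\le\infty$.
The line is \emph{free pick-up} if $p_i^+=\infty$ for all $i$, and \emph{no-wait} if $p_i^+=p_i$ for all $i$.

\begin{defn}
A \emph{schedule} is a two-sided infinite sequence of moves, with start times, such that:
\begin{itemize}
\item[(S1)] for $1\le i\le m$, moves $i-1$ and $i$ alternate;
\item[(S2)] if move $i$ starts at $t$ and the next move, $j$, starts at $t'$, then $t'-t\ge1+|i+1-j|$;
\item[(S3)] each \emph{sojourn} in $S_i$, from the end of a move $i-1$ to the start of the next move $i$, has length in $[p_i,p_i^+]$.
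\end{itemize}
A \emph{$k$-cycle} is a schedule that repeats with some period $\lambda$ and contains each move $k$ times per period.
Its \emph{degree} is $k$ and its \emph{cycle time} (per part) is $\lambda/k$.
\end{defn}

Let $\lambda^*$ be the infimum of the cycle times of all cycles.
A cycle that attains $\lambda^*$ is \emph{optimal}, and $\kappa$ denotes the least degree of an optimal cycle.
For a fixed sequence of moves, (S2) and (S3) are linear in the start times, so shifted copies of a timing can be averaged.
Hence $\kappa$ is unchanged if the degree is measured on the sequence of moves alone.

Problem \CT{} is the following: given a line with rational data and a rational number $\bar\lambda$, decide whether $\lambda^*\le\bar\lambda$.

\subsection{Membership in PSPACE}

The next proposition uses a standard finite-state argument, cf.~\cite{DGS,BBL}.

\begin{prop}\label{pr:pspace}
Every line with rational data has an optimal cycle, and \CT{} is in PSPACE.
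\end{prop}
\begin{proof}
Rescale time so that the duration of a move and all finite window bounds are integers.
Let $M$ be an integer larger than these bounds and than every right-hand side in (S2).
Rounding all start times down preserves (S1)--(S3).
Any gap longer than $2M$ between consecutive start times can then be shortened to $2M$, because every affected sojourn is longer than $M$ both before and after the change.
Neither operation increases the long-run time per part.

Describe the state at the end of a move by the position of the robot, the set of occupied stations, and the ages of their parts, truncated at $M$.
An arc between two states specifies the next move and an integer gap of at most $2M$, subject to (S1)--(S3).
States have polynomial size, and arcs can be recognized in polynomial time.
Every circuit of this finite graph yields a cycle, and every cycle yields an infinite walk whose long-run time per part is no larger.
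Decomposing walks into circuits shows that $\lambda^*$ is the least ratio of duration to number of moves $0$ over all simple circuits.
Such a circuit can be guessed one arc at a time in polynomial space, and Savitch's theorem applies.
\end{proof}

\section{Jumps through subset sums}\label{se:jumps}

Let $a=(a_1,\dots,a_n)$ be a list of positive integers with sum $A$, and let $\sigma$ be a positive integer.

\begin{defn}
The \emph{jump number} $N(a,\sigma)$ is the least $N$ for which there are $P_0,\dots,P_N\in\Sub(a)$ with $P_0=0$, $P_N=A$ and $P_{j+1}-P_j\le\sigma$ for all $j$.
It is $\infty$ if no such sequence exists.
\end{defn}

We show that the jump number is PSPACE-hard to determine.
A different reconfiguration problem on subset sums, in which the sum is fixed and only a few items change per step, is shown to be PSPACE-complete in~\cite{CDEHW}.

The \emph{greedy jump} is $g(P)=\max\{P'\in\Sub(a)\mid P'\le P+\sigma\}$.
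Since $g$ is non-decreasing, $g^K(0)$ is the largest point reachable from $0$ in $K$ jumps.
The set $\Sub(a)$ is invariant under $P\mapsto A-P$, so $A-g^K(0)$ is the smallest point from which $A$ is reachable in $K$ jumps.
Therefore
\begin{equation}\label{eq:middle}
N(a,\sigma)\le 2K+1\iff 2g^K(0)+\sigma\ge A .
\end{equation}

We first let greedy jumps evaluate a formula on a set described by a circuit.
Evaluating formulas by non-crossing paths is in the spirit of the lower bounds for grid graphs in~\cite{ABCDR}.

\begin{lem}\label{le:qbf}
Given a quantified Boolean formula $\psi$, one can compute in polynomial time positive integers $s,\ell,\delta,z^*$ and a Boolean circuit recognizing a set $Z\subseteq\{0,\dots,2^s-1\}$, with $0\in Z$, that have the following property.
Let $T=2^\ell-1$, $z_0=0$ and $z_t=\max\{z\in Z\mid z\le z_{t-1}+\delta\}$.
Then $z_{t-1}+\delta<2^s$ for $1\le t\le T$, and $z_T\ge z^*$ if and only if $\psi$ is true.
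\end{lem}
\begin{proof}
Write $\psi=Q_r\xi_r\cdots Q_1\xi_1\,\varphi$ and set $M=2^{r+1}$.
Consider a program with one register $y$, initially $0$.
It runs through the assignments in increasing order of the binary number $\xi_r\cdots\xi_1$, and for each it executes instructions $0,\dots,r$:
\begin{itemize}
\item[--] instruction $0$ adds $2$ to $y$ if $\varphi$ is true;
\item[--] instruction $h\ge1$ acts only if $\xi_1=\dots=\xi_h=1$; it then rounds $y$ to a multiple of $2^{h+1}$, upwards if $Q_h=\exists$ and downwards if $Q_h=\forall$.
\end{itemize}
Fix $\xi_{h+1},\dots,\xi_r$, and consider the corresponding segment of the program up to its last instruction $h$.
We claim that, started at a multiple $y'$ of $2^{h+1}$, it stays in $[y',y'+2^{h+1}]$ and ends at $y'+2^{h+1}[Q_h\xi_h\cdots Q_1\xi_1\,\varphi]$.
This is clear for $h=0$.
For $h\ge1$, each half of the segment adds $2^h$ times its truth value, by induction, and the rounding computes their disjunction or conjunction.
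Thus $y$ is always even, stays in $[0,M]$, and ends at $M[\psi]$.

Each instruction can be carried out by $M$ steps of the form $y\leftarrow\max\{y'\in Y\mid y'\le y+1\}$, with sets $Y$ containing $0$.
Indeed, $Y=2\nato$ leaves an even $y$ unchanged, $Y=\nato$ adds $1$, and $Y=2^{h+1}\nato$ rounds an even $y$ down.
The set $Y=\nato\setminus(1+2^{h+1}\nato)$ adds $1$ unless $2^{h+1}$ divides $y$, so $M$ such steps round up.
Append idle steps until the total number of steps has the form $T=2^\ell-1$.
Let $Y_t$ be the set used in step $t$, let $Y_0=\{0\}$, and let $y_t$ be the value after step $t$.
Whether $y\in Y_t$ can be decided in polynomial time from $\psi$ and the binary expansions of $t$ and $y$.

Take $Z=\{2Mt+y\mid 0\le t\le T,\ 0\le y<2M,\ y\in Y_t\}$, $2^s=2M(T+1)$, $\delta=2M+1$ and $z^*=2MT+M$.
Since $y_{t-1}+1<2M$, induction gives $z_t=2Mt+y_t$, and both assertions follow.
\end{proof}

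\begin{thm}\label{th:jumps}
Given $a$, $\sigma$ and $N'$ in binary, it is PSPACE-hard to decide whether $N(a,\sigma)\le N'$.
\end{thm}
\begin{proof}
We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete~\cite{SM}, and start from the data of Lemma~\ref{le:qbf}.

First we make $Z$ a window in a set of subset sums, by the usual encoding of circuits.
We may assume that all gates are NAND gates.
A gate with inputs $\xi,\xi'$ and output $\xi''$ is expressed by the equation $\xi+\xi'+2\xi''+\zeta=3$ in $0/1$ variables, where $\zeta$ is new.
Add an equation that sets the output of the circuit to $1$, and an equation $\xi+\bar\xi=1$, with $\bar\xi$ new, for every input bit $\xi$.
All left-hand sides are at most $5$.
Reading the equations as digits in base $6$ therefore gives one equivalent equation $\sum_ie_i\xi_i=e$, with all $e_i\ge1$.
Put $c_i=2^se_i+2^j$ if $\xi_i$ is the input bit of weight $2^j$, and $c_i=2^se_i$ otherwise.
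With $b=2^se$,
\begin{equation}\label{eq:window}
b+z\in\Sub(c)\iff z\in Z\qquad(0\le z<2^s).
\end{equation}
Let $C=\sum_ic_i$.
Then $\delta<2^s\le\min_ic_i$ and $b\in\Sub(c)$, so $\delta,b\le C$.

Next we lay out many copies of $\Sub(c)$.
Set $\sigma=4C$, $L=\sigma-\delta$, $G=TL+\sigma-b$ and $K=2T+1$.
The subset sums of $(L,2L,\dots,2^{\ell-1}L,G)$ are $0=h_0<\dots<h_K$, where $h_{j+1}-h_j=\sigma-d_j$, with $d_T=b$ and $d_j=\delta$ for $j\ne T$.
Define
\[
P^*=h_K+b+z^*,\qquad G'=2P^*+\sigma-h_K-C,\qquad a=(c,L,2L,\dots,2^{\ell-1}L,G,G').
\]
Then $A=2P^*+\sigma$.
Consecutive terms of $h_0,\dots,h_K,G'$ differ by at least $3C$, and the elements of $\Sub(a)$ below $G'$ form the sets $h_j+\Sub(c)$.
For $j<K$ and $z\in\Sub(c)$ we have $0\le z+d_j\le2C$, and so
\[
g(h_j+z)=h_{j+1}+\max\{z'\in\Sub(c)\mid z'\le z+d_j\}.
\]
The first $T$ greedy jumps keep $z=0$, because $\delta<\min_ic_i$.
The next one gives $z=b$.
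By~\eqref{eq:window}, the following $T$ jumps give $z=b+z_1,\dots,b+z_T$.
Hence $g^K(0)=h_K+b+z_T$.
By~\eqref{eq:middle}, $N(a,\sigma)\le2K+1$ if and only if $z_T\ge z^*$, that is, if and only if $\psi$ is true.
\end{proof}

\section{Free pick-up lines}\label{se:free}

\subsection{Description of the line}

Fix $a=(a_1,\dots,a_n)$ and $\sigma$ as in Section~\ref{se:jumps}, write $N=N(a,\sigma)$, and set
\[
m=76n+18,\quad \Lambda=224n+58,\quad B=A+\sigma+21,\quad \gamma=B^{-(n+2)},\quad \eta=2^{-(m+2)}\gamma .
\]
For $1\le t\le n$, let
\[
(u_{t,1},u_{t,2},u_{t,3},u_{t,4})=\gamma\,(B^t+a_t,\ 3B^t,\ 7B^t,\ 9B^t).
\]
These numbers lie in $(0,\frac12)$.
The free pick-up line $\mathcal L(a,\sigma)$ consists of the following blocks of stations, in this order.
\begin{center}
\begin{tabular}{lll}
Block & Number of copies & Processing times\\\hline
head & $1$ & $(2-\eta,\ p_2,\ p_3,\ 0)$\\
balancer & $16n+3$ & $(2,0,2,0)$\\
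latch & $1$ & $(2,0)$\\
gate $(t,j)$, $1\le t\le n$, $1\le j\le4$ & $4n$, in lexicographic order & $(1-u_{t,j},\ 1+u_{t,j},\ 0)$
\end{tabular}
\end{center}
The only two processing times larger than $2$ are
\[
p_2=\Lambda-8+(A-\tfrac12)\gamma,\qquad p_3=\Lambda-4-(\sigma+\tfrac12)\gamma .
\]
The line has $m$ stations and can be written down in polynomial time.

The second station of each balancer, of the latch and of each gate is called a \emph{spot}, and so is the third station of each balancer.
Every spot $S_i$ satisfies $p_{i-1}+p_i=2$.
The two spots of a balancer are, in increasing order, its \emph{rear} and \emph{front} spot.

Informally, the parts resting in the gates store a subset sum of $a$.
Station $S_3$ allows this sum to grow by at most $\sigma$ per part.
Station $S_2$ allows the robot to save $\eta$ time units when the sum drops from $A$ to $0$.
The balancers and the latch let the robot rewrite the gates without wasting time.

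\subsection{Accounting for the time of the robot}

We may assume that, after each move, the robot goes straight to the station where its next move starts and waits there.
A schedule then splits into \emph{actions} of three kinds: empty \emph{up-steps} $i\to i+1$, empty \emph{down-steps} $i\to i-1$, and moves, each taken together with the wait that precedes it.
Between two actions, a part in $S_i$ is \emph{fresh} if the last action loaded it there.
It is \emph{paid} if it is not fresh and the position of the robot is at least $i$.

Each sojourn costs the robot either a wait or a detour.
This observation underlies the classical lower bound on the cycle time~\cite{CK97}, and we refine it into a potential function.
Put $y_i=0$ for $i\in\{0,2,3,m+1\}$ and $y_i=p_i$ otherwise.
Then $y_i+y_{i+1}\le2$ for all $i$.
The \emph{value} of a part in $S_i$, $0\le i\le m+1$, is $2i+\sum_{j<i}y_j$, plus $y_i$ if the part is paid.
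A delivered part has value
\[
W=2(m+1)+\sum_jy_j=\Lambda-4-\eta .
\]
Let $\Phi$ be the total value of the parts minus the position of the robot; only its increments are used.
The \emph{excess} of an action is its duration minus the increment of $\Phi$.
By the definitions, it equals
\begin{equation}\label{eq:excess}
\begin{array}{ll}
2-y_i[S_i\text{ holds a fresh part}]-y_{i+1}[S_{i+1}\text{ is occupied}]&\text{for an up-step }i\to i+1,\\[2pt]
y_i[S_i\text{ holds a paid part}]&\text{for a down-step }i\to i-1,\\[2pt]
\text{waiting time}-y_i[S_i\text{ holds a fresh part}]&\text{for move }i,
\end{array}
\end{equation}
where the conditions refer to the start of the action.
All excesses are non-negative, since the robot must wait at least $p_i\ge y_i$ for a fresh part.

A \emph{round} lasts from the end of a move $2$ to the end of the next move $2$.
It contains moves $1$, $2$ and $3$ once each, one whole sojourn in $S_2$ and one in $S_3$.
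At its endpoints the robot is at $S_3$, station $S_3$ holds a fresh part, and $S_2$ is empty.
A part in $S_1$ is then paid, and parts beyond $S_3$ are not.
Let $o\in\{0,1\}^m$ be the occupancy vector at an endpoint, and let $o_{t,j}$ be its entry at the spot of gate $(t,j)$.
We write $\Delta f$ for the change of a function $f(o)$ over a round.

An unpaid part in $S_i$ has value $W-w_i$, where $w_i=\sum_{j=i}^m(2+y_j)$.
Exactly one part leaves $S_1$ in a round.
Hence $\Phi$ increases by $W-\Delta R$, where
\[
R(o)=\sum_{i\ge4}w_io_i-(4-\eta)o_1 .
\]
At the spot of gate $(t,j)$ we have $w_i=5+8(4(n-t)+4-j)+u_{t,j}$.
All other $w_i$ with $i\ge4$ are integers.
Let $R_0(o)$ be the integer obtained from $R(o)$ by deleting the terms in $\eta$ and $u_{t,j}$, and put
\[
P(o)=\sum_{t=1}^na_to_{t,1},\qquad
H(o)=B^{n+1}R_0(o)+\sum_{t=1}^nB^{t-1}(o_{t,1}+3o_{t,2}+7o_{t,3}+9o_{t,4}).
\]
Then $P(o)\in\Sub(a)$, $H(o)\in\Z$ and $R=\gamma(BH+P)+\eta o_1$.
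Let $D$ be the duration of a round, $e$ its total excess, and $\nu=1+\Delta o_1\le2$ its number of moves $0$.
From $D=W-\Delta R+e$ we obtain
\begin{equation}\label{eq:round}
D=\Lambda-\gamma(B\,\Delta H+\Delta P)+\theta,\qquad\text{where }\theta=e-4-\eta\nu .
\end{equation}

Call a round a \emph{bonus round} if its move $1$ directly follows a move $0$.

\begin{lem}\label{le:head}
Every round of every schedule has the following properties.
\begin{itemize}
\item[(a)] $D\ge\Lambda-(\sigma+\frac12)\gamma$.
\item[(b)] If it is a bonus round, then $D\ge\Lambda+(A-\frac12)\gamma-\eta$.
\item[(c)] Either $e>5$, or the round contains up-steps $2\to3$ and $3\to4$, each of excess $2$.
\item[(d)] $\theta\ge-\eta$ if it is a bonus round, and $\theta\ge0$ otherwise.
\end{itemize}
\end{lem}
\begin{proof}
(a) The round contains, in this order, the sojourn in $S_3$, move $3$, a trip from $S_4$ to $S_2$, and move $2$.
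So $D\ge p_3+4$.

(b) A bonus round contains, in this order, a trip from $S_3$ to $S_0$, move $0$, a sojourn in $S_1$, move $1$, the sojourn in $S_2$, and move $2$.
So $D\ge p_1+p_2+6$.

(c) Both up-steps have excess $2$, as $y_2=y_3=y_4=0$.
Suppose that the round has no up-step $i\to i+1$ for some $i\in\{2,3\}$.
Then the robot stays in $[0,i]$ during the sojourn in $S_i$.
Consider the actions from the start of this sojourn to the end of move $i$.
Every part whose value changes ends in one of $S_1,\dots,S_4$, with value at most $10$.
Thus $\Phi$ increases by at most $40$, while more than $p_i>200$ time units pass.

(d) If $e>5$, then $\theta>0$.
Otherwise the two up-steps of (c) contribute $4$ to $e$.
Every move $0$ that is not directly followed by move $1$ is followed by an up-step $1\to2$, of excess $\eta$.
There are $\nu-1$ such moves in a bonus round and $\nu$ in any other round.
\end{proof}

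\subsection{Analysis of arbitrary cycles}

\begin{prop}\label{pr:lower}
If a $k$-cycle of $\mathcal L(a,\sigma)$ has cycle time less than $\Lambda$, then $N$ is finite, $k\ge2N+2$, and the cycle time is at least $\Lambda-\eta/(2N+2)$.
\end{prop}
\begin{proof}
View each round as an arc between the occupancy vectors at its endpoints.
The $k$ rounds of one period form a closed walk in $\{0,1\}^m$, which we decompose into simple circuits.
One of them has mean duration at most the cycle time of the given cycle.
Let it consist of $r\le\min(k,2^m)$ rounds, of which $b$ are bonus rounds.
From now on we consider only these rounds, in the cyclic order of the circuit.

Every $\Delta f$ sums to zero along the circuit.
By~\eqref{eq:round} and Lemma~\ref{le:head}(d),
\begin{equation}\label{eq:sum}
r\Lambda>\sum D=r\Lambda+\sum\theta\ge r\Lambda-\eta b .
\end{equation}
Hence $b\ge1$, and every round satisfies $-\eta\le\theta<r\eta\le\gamma/4$.
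In particular, $e<4+\frac12$.

\emph{Step 1: the sum $P$ rises slowly and drops in bonus rounds.}
By~\eqref{eq:round} and Lemma~\ref{le:head}(a), the integer $B\Delta H+\Delta P$ is at most $\sigma$.
Since $|\Delta P|\le A$ and $B>A+\sigma$, we get $\Delta H\le0$.
These increments sum to zero, so every round has
\[
\Delta H=0,\qquad\Delta P\le\sigma .
\]
In a bonus round, Lemma~\ref{le:head}(b) gives $-\Delta P>A-1$.
Thus $P$ goes from $A$ to $0$.

\emph{Step 2: the gates change in a restricted way.}
Each expression $o_{t,1}+3o_{t,2}+7o_{t,3}+9o_{t,4}$ changes by at most $20<B$.
Reading $\Delta H=0$ modulo $B,B^2,\dots,B^n$ shows that none of them changes.
The only two distinct subsets of $\{1,3,7,9\}$ with equal sums are $\{1,9\}$ and $\{3,7\}$.
Therefore, in each round,
\begin{equation}\label{eq:flip}
\Delta(o_{t,1},o_{t,2},o_{t,3},o_{t,4})=x_t\,(1,-1,-1,1),\qquad x_t\in\{-1,0,1\}.
\end{equation}
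By Lemma~\ref{le:head}(c), two up-steps in the head account for $4$ units of $e$, so every other action has excess less than $\frac12$.
By~\eqref{eq:excess}, an up-step into the first or third station of a gate has excess at least $\frac12$.
Hence these stations are entered from below only by moves.
A part that occupies one of them at the start of a round therefore cannot be reached in that round.
So the occupancy of such a station never decreases, and is constant along the circuit.

\emph{Step 3: at most $r/2$ rounds change $P$.}
Let $d$ be the number of parts that enter gate $(1,1)$ in a round.
Then $d=1-\sum\Delta o_i$, where the sum runs from $S_4$ to the end of the latch.
Hence $\sum d=r$ along the circuit.

Suppose that $\Delta P\ne0$, and choose $t$ with $x_t\neq0$.
Let $j=1$ if $x_t=1$, and $j=3$ if $x_t=-1$.
By Step~2 and conservation of parts, exactly $d-1$ parts leave the spot of gate $(t,j)$, and exactly $d$ parts leave the spot of gate $(t,4)$.
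The first count gives $d\ge1$, so the robot reaches gate $(t,4)$.
On its way it enters the third station of gate $(t,j)$ from below, necessarily by a move.
Thus $d-1\ge1$.
Every round that changes $P$ has $d\ge2$, which proves the claim.

By Step~1, $P$ climbs from $0$ to $A$ between each bonus round and the next, inside $\Sub(a)$ and with increments at most $\sigma$.
So $N$ is finite, and each climb contains at least $N$ rounds that change $P$.
The bonus rounds change $P$ as well.
Step~3 now gives $b(N+1)\le r/2$.
Hence $k\ge r\ge2N+2$, and~\eqref{eq:sum} gives the bound on the cycle time.
\end{proof}

\subsection{An optimal cycle}

\begin{prop}\label{pr:upper}
The line $\mathcal L(a,\sigma)$ has a $1$-cycle with cycle time $\Lambda$.
If $N$ is finite, it also has a $(2N+2)$-cycle with cycle time $\Lambda-\eta/(2N+2)$.
\end{prop}
\begin{proof}
Suppose first that $N$ is finite.
Let $\emptyset=X_0,X_1,\dots,X_N=\{1,\dots,n\}$ be index sets whose sums form a shortest sequence of jumps.

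\emph{Occupancy vectors.}
We define $o^0,\dots,o^{2N+1}$ by listing the occupied stations.
\begin{itemize}
\item[--] $S_3$ and $S_4$ are always occupied, and $S_1$ is occupied except in $o^{2N+1}$.
\item[--] Each balancer holds one part, at one of its spots.
The number of these parts at rear spots is $16n+3$ for even superscripts, $0$ in $o^{2N+1}$, and $2$ for the other odd superscripts.
\item[--] The spot of the latch is occupied exactly for odd superscripts.
\item[--] In $o^{2j}$ and $o^{2j+1}$, the spots of gates $(t,1)$ and $(t,4)$ are occupied if $t\in X_j$, and those of $(t,2)$ and $(t,3)$ otherwise.
\end{itemize}
The weight $w_i$ of the spot of the latch is $32n+2$, and the weight of a rear spot exceeds that of its front spot by $2$.
The pairs of gates $\{(t,1),(t,4)\}$ and $\{(t,2),(t,3)\}$ contribute equally to $R_0$.
Hence $R_0$, and also $H$, has the same value at all these vectors.

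\emph{Rounds.}
Put $o^{2N+2}=o^0$.
The robot passes from a vector $o$ to the next one, $o'$, in four phases.
\begin{enumerate}
\item It executes move $1$ if $o_1=1$, and moves $0$ and $1$ if $o_1=0$.
\item It executes move $0$ if $o'_1=1$.
\item It goes to $S_4$ and performs the sweep described below.
\item It executes move $3$ and then move $2$.
\end{enumerate}
It waits exactly $p_i$ before picking up a fresh part from $S_i$, and never waits otherwise.

Let $4=r_0<r_1<\cdots$ be the occupied stations of $o$ from $S_4$ on.
Let $r'_0<r'_1<\cdots$ be the occupied stations of $o'$ beyond $S_4$, and put $r'_i=m+1$ once this list is exhausted.
The sweep brings the part at $r_i$ to $r'_i$.
If the latch is being filled, the parts in the gates are already in place.
Otherwise all parts have to advance.
In both cases, the parts that advance are those at $r_0,\dots,r_l$ for some $l$.

For $i<l$, station $r_{i+1}$ is a spot, $r_{i+1}\ge r_i+2$, and $r'_i\ge r_{i+1}-1$.
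Equality holds in the last relation only if $r'_i$ is a rear spot.
Indeed, $r'_i$ and $r_{i+1}$ either lie in the same balancer or, when the latch is being emptied, $r'_i$ lies in a later block than $r_{i+1}$.

For $i=0,\dots,l-1$, the robot carries the part from $r_i$ to $r_{i+1}-1$ and makes an up-step to $r_{i+1}$.
It then carries the part from $r_l$ to $r'_l$.
Finally, for $i=l-1,\dots,0$, it returns to $r_{i+1}-1$ and carries the part there to $r'_i$, skipping any part that is already at its destination.
Every move loads an empty station or the output.

\emph{Durations.}
The up-steps of the sweep lead from a fresh part to an occupied spot, so their excess is zero.
A down-step leaves a paid part only at a rear spot, where $y_i=0$.
All moves have excess zero.
The only remaining actions are the up-steps $2\to3$ and $3\to4$, and the up-step $1\to2$ after phase~2.
Thus $\theta=-\eta$ in the round from $o^{2N+1}$ to $o^0$, which is the only bonus round, and $\theta=0$ in all others.
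By~\eqref{eq:round}, the bonus round has $D=\Lambda+A\gamma-\eta$, and the others have $D\ge\Lambda-\sigma\gamma$.
The period is $(2N+2)\Lambda-\eta$.

\emph{Processing times.}
At a station with $p_i\le2$, the robot either waits $p_i$, or leaves and returns, which takes at least $2$ time units.
The sojourn in $S_3$ has length $D-4\ge p_3$.
The sojourn in $S_2$ has length $D-6-p_1=\Lambda-8+A\gamma\ge p_2$ in the bonus round.
In the other rounds it has length $D-4\ge p_2$, since $(A+\sigma)\gamma<1$.
So we have a cycle, as required.

The vector $o^0$ is defined even if $N=\infty$.
The same four phases with $o=o'=o^0$, where $r'_i=r_{i+1}$ for $i<l$, give a $1$-cycle with $D=\Lambda$.
\end{proof}

By Propositions~\ref{pr:lower} and~\ref{pr:upper}, the line $\mathcal L(a,\sigma)$ has $\lambda^*=\Lambda$ if $N=\infty$, and otherwise
\begin{equation}\label{eq:exact}
\lambda^*=\Lambda-\frac{\eta}{2N+2},\qquad\kappa=2N+2 .
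\end{equation}

\begin{thm}\label{th:free}
\CT{} is PSPACE-complete for free pick-up lines with rational data written in binary.
\end{thm}
\begin{proof}
We have $N(a,\sigma)\le N'$ if and only if $\mathcal L(a,\sigma)$ has $\lambda^*\le\Lambda-\eta/(2N'+2)$.
Apply Theorem~\ref{th:jumps} and Proposition~\ref{pr:pspace}.
\end{proof}

\section{No-wait lines}\label{se:nowait}

\subsection{Prohibited intervals}

A schedule of a no-wait line is determined by the increasing start times $s_k$, $k\in\Z$, of its moves $0$.
A \emph{segment} is a non-empty set $I$ of consecutive indices in $\{1,\dots,m\}$, and $p(I)=\sum_{i\in I}p_i$.
The next lemma is the classical method of prohibited intervals (see~\cite{LKL}), written for our lines.

\begin{lem}\label{le:prohibited}
The times $s_k$ define a schedule if and only if $s_{k+1}-s_k\ge4+\max_ip_i$ for all $k$, and
\[
s_l-s_k\notin\bigl(p(I),\ p(I)+2|I|+2\bigr)\qquad\text{for all $k<l$ and all segments }I .
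\]
\end{lem}
\begin{proof}
Move $i$ of part $k$ starts at $s_k+i+p_1+\dots+p_i$.
By the triangle inequality, (S2) holds for consecutive moves if and only if it holds for all pairs of moves.
Given (S2), condition (S1) says that move $i-1$ of part $k+1$ starts at least $3$ time units after move $i$ of part $k$.
This is the inequality $s_{k+1}-s_k\ge p_i+4$.

Under these inequalities, (S2) can fail only for move $i$ of part $k$ and move $j$ of part $l$ with $k<l$ and $j<i$.
Let $I=\{j+1,\dots,i\}$.
The start time of the second move minus that of the first is $s_l-s_k-p(I)-|I|$.
Condition (S2) requires this number to be at most $-|I|$ or at least $|I|+2$.
\end{proof}

\subsection{Simulation of periodic difference constraints}

\begin{defn}
A \emph{difference system} consists of a prime $q\ge5$ and sets $X_{j,r}\subseteq[-4,4]$, for $0\le j<q$ and $1\le r<q$, with $X_{0,1}=X_{1,q-1}=\{0\}$.
Each set is a union of points and closed intervals at mutual distance at least $1$.
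A \emph{solution} is a real sequence $(x_k)_{k\in\Z}$ with $x_{k+r}-x_k\in X_{k\bmod q,\,r}$ for all $k$ and $r$.
\end{defn}

In a solution, all $x_k$ with $k\equiv0,1\pmod q$ are equal, and we may take them to be $0$.

\begin{prop}\label{pr:simulate}
For every difference system there are a no-wait line, whose number of stations depends only on $q$, and a number $\bar\lambda$ such that:
\begin{itemize}
\item[(a)] every cycle has cycle time at least $\bar\lambda$;
\item[(b)] a $k$-cycle with cycle time $\bar\lambda$ exists if and only if $q$ divides $k$ and the system has a $k$-periodic solution;
\item[(c)] if the system has a solution, then $\lambda^*=\bar\lambda$.
\end{itemize}
If all endpoints of the sets $X_{j,r}$ are rational, so are the data of the line.
If they are integers, then $m$, the $p_i$ and $\bar\lambda$ are integers bounded by a polynomial in $q$, and they can be computed in time polynomial in $q$.
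\end{prop}
\begin{proof}
Let $c_j=1+j+3qj^2$ for $0\le j<q$, and extend this sequence with period $q$.
Put $c(j,r)=c_j+\dots+c_{j+r-1}$.
Then $c(j,r)\equiv rj+r(r+1)/2\pmod q$.
So, for fixed $1\le r<q$, the numbers $c(0,r),\dots,c(q-1,r)$ are distinct.
Set
\[
C=c(0,q),\qquad F=2q+2,\qquad U=5qF,\qquad G=2qUC,\qquad\mu=UC/q,
\]
\[
Y_r=[G,\infty)\ \cup\ \bigcup_{j=0}^{q-1}\bigl(Uc(j,r)+FX_{j,r}\bigr)\qquad(1\le r<q).
\]
Call a sequence $(g_k)_{k\in\Z}$ \emph{admissible} if, for each $1\le r<q$, every sum of $r$ consecutive terms lies in $Y_r$.

The set $(-F,\infty)\setminus Y_r$ consists of at most $9q+1$ open intervals, each of length at least $F$, and of total length at most $G+F$.
It is therefore a union of at most $G/F+9q+2$ open intervals of length exactly $F$.
Collecting these intervals for all $r$, with repetitions if necessary, we obtain $\omega=q(G/F+9q+2)$ pairs $(r_\nu,\alpha_\nu)$ with $|\alpha_\nu|\le G$.
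A non-negative sequence is admissible if and only if, for every $\nu$, no sum of $r_\nu$ consecutive terms lies in $(\alpha_\nu,\alpha_\nu+F)$.

\emph{Step 1: the line.}
The line consists of $S_1$ followed, for $\nu=1,\dots,\omega$, by one separator station and a block of $q$ stations.
Thus $m=1+\omega(q+1)$.
Put $E=4mG$, $J=\omega q+1$ and $T=JE$.

We first choose nominal times $\hat p_1=T$ and $\hat p_i\in\{E,2E,\dots,(J-1)E\}$ for $i\ge2$.
They are determined by prescribing the residue of $(\hat p_1+\dots+\hat p_i)/E$ modulo $J$ at each station.
Separator $\nu$ gets the residue $\rho=(\nu-1)q+1$.
With $r=r_\nu$, the stations of block $\nu$ get
\[
\underbrace{\rho+1,\dots,\rho+q-r-1}_{\text{increasing}},\quad\underbrace{\rho+q-1,\dots,\rho+q-r}_{\text{decreasing}},\quad\rho .
\]
This list has $r$ descents, so the nominal times of block $\nu$ sum to $r_\nu T$.
By the choice of residues, $\{1\}$ and the blocks are the only segments whose nominal sum is a multiple of $T$.

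Now subtract $4$ from $\hat p_1$, and add $\alpha_\nu$ at the first station of block $\nu$.
This defines the $p_i$.
They satisfy $0\le p_i\le p_1=T-4$, and $|p(I)-\hat p(I)|\le mG$ for every segment $I$.
Put $\bar\lambda=T+\mu$.
The statements about the size of the data follow from these formulas.

\emph{Step 2: schedules and admissible sequences.}
Write $s_{k+1}-s_k=T+g_k$.
Lemma~\ref{le:prohibited}, applied to the blocks, shows that $g$ is admissible for every schedule.

Conversely, let $g$ be admissible with $g_k\le G$ for all $k$.
Suppose that $s_{k+r}-s_k$ lies in the prohibited interval of a segment $I$.
Then $r\le m$, since $p(I)+2|I|+2\le mT$.
Moreover, $|\hat p(I)-rT|\le2mG+2m+2<E$, so $\hat p(I)=rT$.
Either $I=\{1\}$, whose prohibited interval is $(T-4,T)$, or $I$ is a block $\nu$ with $r_\nu=r$.
Both cases contradict admissibility.
Hence $g$ defines a schedule.

\emph{Step 3: structure of admissible sequences.}
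Call $g_k$ \emph{regular} if $g_k<G$.
A regular term has a unique \emph{label} $j\in\{0,\dots,q-1\}$ with $|g_k-Uc_j|\le4F$.
The sum of $r<q$ consecutive regular terms is less than $G$, so it lies in $Uc(j,r)+FX_{j,r}$ for some $j$.
Since $4qF<U$, the $c$-values of their labels sum to exactly $c(j,r)$.

For $r\le3$, this sum determines the sum of the labels and the sum of their squares.
For $r=2$, it follows that consecutive labels are adjacent modulo $q$.
For $r=3$, the sum of the squared differences of the three labels is determined.
It equals $6$ or $1+(q-2)^2+(q-1)^2$ for three consecutive residues.
It equals $2$ or $2(q-1)^2$ for a pattern $i,i',i$ of adjacent residues, so such patterns do not occur.
Thus, in any run of regular terms, the labels go around $\Z/q\Z$ in one direction.

Since $X_{0,1}=X_{1,q-1}=\{0\}$, any $q$ consecutive terms labeled $0,\dots,q-1$, in this or the reverse order, sum to $UC$.
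A run of $\ell$ regular terms therefore has sum at least $\ell\mu-2UC$.
Together with a following non-regular term, its sum exceeds $(\ell+1)\mu$.
So a periodic admissible sequence has mean at least $\mu$, with equality exactly when all terms are regular.
This proves (a).

\emph{Step 4: solutions.}
Consider a $k$-cycle with cycle time $\bar\lambda$.
All terms of its sequence $g$ are regular, and $q$ divides $k$.
Reversal and shifts preserve admissibility, so we may assume that $g_i$ has label $i\bmod q$.
Define $x$ by $x_0=0$ and
\begin{equation}\label{eq:gx}
g_i=Uc_i+F(x_{i+1}-x_i).
\end{equation}
The numbers $c(j,r)$ are distinct for fixed $r$, so Step~3 shows that $x$ is a solution.
It is $k$-periodic because $g$ is $k$-periodic with mean $\mu$.

Conversely, \eqref{eq:gx} turns any solution into an admissible sequence of regular terms, and hence into a schedule.
This proves (b).
For (c), take the terms $g_0,\dots,g_{\ell q-1}$ of that sequence, append a term $G$, and repeat periodically.
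The result is admissible, and its mean tends to $\mu$ as $\ell\to\infty$.
\end{proof}

\begin{thm}\label{th:nowait}
\CT{} is PSPACE-complete for no-wait lines, even when all data are integers written in unary.
\end{thm}
\begin{proof}
We reduce from periodic satisfiability, which is PSPACE-complete by a theorem of Orlin~\cite{Orlin} (see also~\cite[Chapter~19]{Papa}).
An instance is a 3-CNF formula $\varphi(\xi,\xi')$ in two vectors of $n$ Boolean variables.
The question is whether some infinite sequence of vectors satisfies $\varphi(\xi(k),\xi(k+1))$ for all $k$.
If such a sequence exists, then so does a periodic one.

Let $\varphi$ have $n'$ clauses, and let $q$ be the least prime with $q\ge\max(5,n+n'+2)$.
Assign positions $2,\dots,n+1$ to the variables and the next $n'$ positions to the clauses.
Put $X_{0,1}=X_{1,q-1}=\{0\}$, $X_{0,v}=\{0,1\}$ for every variable position $v$, and $X_{0,j}=\{0,2,4\}$ for every clause position $j$.
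All other sets are initially $\{-4,\dots,4\}$.
The value $2i$ at a clause position selects literal $i\in\{0,1,2\}$ of that clause.

Suppose that literal $i$ of clause $j$ is false when the variable at position $v$ has value $\beta$.
If the literal refers to $\xi$, delete $2i-\beta$ from $X_{v,\,j-v}$.
If it refers to $\xi'$, delete $\beta-2i$ from $X_{j,\,q+v-j}$.
The number $2i-\beta$ determines $(i,\beta)$, so these deletions say exactly that every selected literal is true.
Thus the system has a periodic solution if and only if the instance is satisfiable.
By Propositions~\ref{pr:pspace} and~\ref{pr:simulate}, this is equivalent to $\lambda^*\le\bar\lambda$.
Membership in PSPACE is Proposition~\ref{pr:pspace}.
\end{proof}

\section{Examples with long optimal cycles}\label{se:examples}

The two constructions give lower bounds on the degree that do not depend on any complexity assumption.

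\begin{exmp}[Exponential degree with free pick-up]
Take $a=(1,2,\dots,2^{n-1})$ and $\sigma=1$, so that $N=2^n-1$.
By~\eqref{eq:exact}, the line $\mathcal L(a,1)$ has $76n+18$ stations and $\kappa=2^{n+1}$.
The optimal cycle of Proposition~\ref{pr:upper} runs a binary counter in the gates.
By Proposition~\ref{pr:lower}, no cycle of degree less than $2^{n+1}$ is better than the best $1$-cycle.
A search by increasing degree therefore sees no improvement at all before it reaches degree $2^{n+1}$.
\end{exmp}

\begin{exmp}[Unbounded degree with no-wait]
Let $q=5$ and $0<\alpha<1$.
Put
\[
X_{0,1}=X_{1,4}=X_{2,1}=\{0\},\qquad X_{0,2}=[0,1],\qquad X_{3,4}=\{\alpha-1,\alpha\},
\]
and let all other sets be $[-4,4]$.
One solution is obtained by letting $x_{5j+2}=x_{5j+3}$ be the fractional part of $j\alpha$, with all other terms $0$.
Every solution satisfies $x_{5j+7}-x_{5j+2}\equiv\alpha\pmod1$.
So a $5j$-periodic solution exists if and only if $j\alpha\in\Z$.

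The line of Proposition~\ref{pr:simulate} has $m_0$ stations, where $m_0$ does not depend on $\alpha$.
Its formulas give $C=465$, $\omega=581\,485$ and $m_0=6\omega+1<4\cdot10^6$.
For $\alpha=1/j$ with $j\ge2$, the data are rational and $\kappa=5j$.
Hence no function of the number of stations bounds $\kappa$ for no-wait lines, and the conjecture $\kappa\le m-1$ of Agnetis is false.
For irrational $\alpha$, no cycle is optimal, although the schedule given by the solution above has long-run time $\lambda^*$ per part.
Optimal schedules driven by an irrational rotation were found earlier, for heap models, by Bousch and Mairesse~\cite{BM}.
\end{exmp}

\section{Final remarks}

We have shown that optimizing the throughput of a single-robot line over cycles of all degrees is PSPACE-complete, although evaluating a given sequence of moves is easy.
The hardness carries over to every model that contains our lines and leaves the degree unrestricted, such as models with time windows, handling times, general travel times or several product types.

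The results concern exact optimization and do not exclude good approximations.
In the free pick-up construction, the gain over the best $1$-cycle is exponentially small.
The complexity of free pick-up lines with unary data remains open, as does the question of whether their optimal degree is bounded by some function of $m$.
For no-wait lines we did not try to make $m_0$ small.
It would be interesting to know the least number of stations for which the conjecture of Agnetis fails.

\end{document}
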